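# Sparse Inhibition of Oscillator Networks with Logarithmic Coupling Gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse inhibition stops a network of rhythmic movement primitives through feedback at a single node. To make $N$ oscillators on a bounded-degree graph globally contracting, the existing construction needs coupling gains of order $N$. This paper replaces that requirement with a condition on the mixing time $\tau$ of the coupling. For bidirectionally coupled, heterogeneous nodes whose Jacobians are globally bounded by $\ell$, the condition $\ell\tau\le1/40$ allows proportional feedback from one measured node to one actuated node to make the network globally contracting. On expanders with scalar gains, coupling of order $\log N$ then suffices. This order is optimal. On random regular graphs, we determine the exact asymptotic gain above which every such network, with autonomous nodes of dimension at least two, can be stopped by some input at one node.

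## 1. Introduction

Animals start and stop elaborate rhythmic movements with simple commands. Central pattern generators (Ijspeert, 2008) and dynamic movement primitives, or DMPs (Ijspeert et al., 2013), bring this economy to robotics by leaving coordination to a network of coupled oscillators. As such networks grow, it becomes important to know how tightly they must be coupled for one command to govern them all.

Wensing and Slotine (2016) approached this question through contraction analysis (Lohmiller and Slotine, 1998). Their main result, sparse inhibition (their Section 4.2), states that a contracting term added at one node makes the whole network contracting, provided the term and the coupling are strong enough. They also propose activating the term only near a chosen point of the orbit. The required coupling is not quantified.

The same mechanism underlies pinning control (Chen et al., 2007; Sorrentino et al., 2007). Its strength is limited by the smallest eigenvalue of the grounded Laplacian, which is $O(1/N)$ on bounded-degree graphs with unit gains (Pirani and Sundaram, 2016). Even expanders, which synchronize at gains independent of $N$, suffer from this loss (Tegling et al., 2019). With this mechanism, stopping a rhythm costs a factor of order $N$ more coupling than sustaining it.

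The main contribution of this paper is to reduce that factor to $\log N$ for nodes with globally bounded Jacobians. The inhibition keeps its proportional form and still acts at one node, but it reads its error at a node that is generally different. The coupling condition then involves only a mixing time (Theorem 1). Local activation remains possible, and a controller with a model needs access to the actuated node alone.

Two further results, for scalar gains, show how little room remains. On every bounded-degree graph, logarithmic gains are necessary for any single-node input to hold identical oscillators close to a point of their cycle (Theorem 2). On random $\Delta$-regular graphs, the critical gain for stopping every heterogeneous network with Jacobian bound $\ell$ and node dimension at least two is asymptotically

$$
k_c=\frac{2\ell\,\ln N}{\pi(\Delta-2)\ln(\Delta-1)} \tag{1}
$$

(Theorem 3). Random walks have been used before to study leader selection (Clark et al., 2012). Our lower bounds and exact constant draw on mixing results of Aldous (1982) and Lubetzky and Sly (2010).

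Section 2 introduces the model and recalls the linear barrier. Section 3 develops the new inhibition result, and Section 4 establishes its limits. Section 5 concludes, with longer proofs collected in Appendix A.

## 2. Networks of Rhythmic Primitives

### 2.1 Coupled Canonical Systems

A DMP is a hierarchy of reference, canonical, and transformation systems. The rhythm resides in the canonical systems, so we study

$$
\dot x_i=f_i(t,x_i)+\sum_{j\in\mathcal N_i}K_{ij}(x_j-x_i)+(B_au)_i,\qquad x_i\in\mathbb R^n, \tag{2}
$$

for $i=1,\dots,N$, with $N\ge2$. The vector $B_au$ equals $u$ in block $a$ and zero elsewhere. References enter through the dependence on $t$. As in Wensing and Slotine (2016), the graph is connected, $K_{ij}=K_{ji}$, and each $K_{ij}$ has positive definite symmetric part. The gains are called *scalar* if $K_{ij}=k_{ij}I$.

Unless stated otherwise, each $f_i$ and its Jacobian are continuous, and

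$$
\|\partial f_i/\partial x\|\le\ell\quad\text{everywhere}. \tag{3}
$$

The Andronov–Hopf oscillator meets (3) once its radial damping is smoothly saturated far from the cycle. This changes neither the cycle nor its basin.

Write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for its induced norm, and

$$
\bar x=\frac1N\sum_i x_i,\qquad \|x\|_1=\frac1N\sum_i|x_i|.
$$

Let $L$ be the block Laplacian, and let $\Pi$ replace every block of $x$ by $\bar x$. Then $L\Pi=\Pi L=0$. Let $\gamma>0$ be the minimum of $x^TLx/|x|^2$ over nonzero $x$ with $\bar x=0$. For scalar gains, $L$ and $\Pi$ also denote the underlying $N\times N$ matrices.

### 2.2 Contraction and Mixing Preliminaries

A system is *globally contracting with rate* $\lambda>0$ in a given norm if the associated matrix measure of its Jacobian is everywhere at most $-\lambda$. Solutions then approach one another at that rate, and an autonomous system has a unique equilibrium. We will often use that $f_i(t,x)-f_i(t,x')=A_i(x-x')$, where the averaged Jacobian $A_i$ satisfies $\|A_i\|\le\ell$.

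**Definition 1.** Let $R(t)=e^{-Lt}-\Pi$, and let $d(t)$ be the largest row or column sum of the $N\times N$ matrix $(\|R_{ij}(t)\|)$. The *mixing time* of the coupling is $\tau=\int_0^\infty d(t)\,dt$.

For scalar gains, $e^{-Lt}=(p_{ij}(t))$ is the transition matrix of the random walk with jump rates $k_{ij}$. In that case $d$ is twice the worst-case total variation distance to the uniform law, so it is nonincreasing and at most $2$. The usual mixing time $t_{\rm mix}$ is the first time at which $d\le1/2$.

**Proposition 1.** *For $0\le\lambda<1/\tau$, the function $e^{\lambda t}d(t)$ is bounded and has integral at most $\tau/(1-\lambda\tau)$. Moreover $\tau\le\sqrt{nN}/\gamma$, and for scalar gains*

$$
\tau\le\frac{1+\ln N}{\gamma},\qquad \tfrac12t_{\rm mix}\le\tau\le3t_{\rm mix}.
$$

**Proof.** Since $\|R(t)\|\le e^{-\gamma t}$, Cauchy–Schwarz applied to the Frobenius norms of the blocks gives $d(t)\le\sqrt{nN}e^{-\gamma t}$. For scalar gains, $d(t)\le\min(2,\sqrt Ne^{-\gamma t})$, and we split the integral at $\ln N/(2\gamma)$.

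The identity $R(t+t')=R(t)R(t')$ gives $d(t+t')\le d(t)d(t')$. For scalar gains we thus have $1/2<d\le2$ before $t_{\rm mix}$, and $d\le2^{-m}$ after $mt_{\rm mix}$ for $m\ge1$. This gives the comparison with $t_{\rm mix}$.

In general, submultiplicativity shows that the $(m+1)$-fold convolution of $d$ is at least $t^md(t)/m!$. Hence $\int t^md(t)\,dt/m!\le\tau^{m+1}$. Multiply by $\lambda^m$ and sum. Finally, $e^{\lambda t}d(t)$ is continuous, submultiplicative, and below $1$ at some positive time, so it is bounded. ∎

### 2.3 The Cost of Self-Inhibition

The original construction uses $u=g(x_a)$. We recall its limitation through the standard test vector for the grounded Laplacian (Pirani and Sundaram, 2016).

Assume scalar gains and identical nodes. Suppose the node Jacobian at some point $p$ is $\mu I$ plus a skew matrix, with $\mu>0$, as at the center of an Andronov–Hopf oscillator. Let $J$ be the network Jacobian at $(p,\dots,p)$. The displacement with $\delta x_a=0$ and $\delta x_i=v$ elsewhere gives

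$$
\delta x^TJ\,\delta x=\Big((N-1)\mu-\sum_jk_{aj}\Big)|v|^2 .
$$

For any $g$, global contraction in the identity metric therefore requires

$$
\sum_jk_{aj}>(N-1)\mu. \tag{4}
$$

For the proportional law $g=k_{inh}(x_d-x_a)$, the matrix $J$ is normal, so (4) is necessary in every constant norm.

## 3. Sparse Inhibition at the Mixing Time

### 3.1 One Sensor and One Actuator

Intuitively, a sensor at $a$ sees the input before it has spread, so high gain merely clamps $x_a$. A typical sensor sees the input at its network-average strength, after a delay of about $\tau$. The following matrices identify such sensors. With $\lambda_0=1/(16\tau)$, let

$$
Q_{ij}=\int_0^\infty e^{\lambda_0t}\|R_{ij}(t)\|\,dt,\qquad W=\sum_{m\ge0}\lambda_0^mQ^{m+1}.
$$

By Proposition 1, the row and column sums of $Q$ are at most $16\tau/15$. Those of $W$ are thus at most $8\tau/7$.

**Definition 2.** A pair $(b,c)$ of probability vectors in $\mathbb R^N$ is *admissible* if $Nc^TWb\le5\tau/2$.

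Here $b$ distributes the input and $c$ weights the measurement. Set

$$
\kappa=\frac1{10\tau},\qquad\lambda=\frac1{80\tau}.
$$

**Proposition 2.** *Suppose $\ell\tau\le1/40$ and $(b,c)$ is admissible. Let*

$$
\dot\xi_i=A_i(t)\xi_i-(L\xi)_i-N\kappa b_i\,y+r_i(t),\qquad y=\sum_jc_j\xi_j, \tag{5}
$$

*with measurable data satisfying $\|A_i(t)\|\le\ell$ and $|r_i(t)|\le\rho e^{-\nu t}$, where $0\le\nu\le\lambda$. Then, for all $t\ge0$,*

$$
\max\big(|y(t)|,\|\xi(t)\|_1\big)\le e^{-\nu t}\Big(12|\bar\xi(0)|+C|(I-\Pi)\xi(0)|+200\,\tau\rho\Big), \tag{6}
$$

*where $C$ depends only on $L$.*

**Proof.** See Appendix A.1.

**Theorem 1.** *Assume (3) and $\ell\tau\le1/40$. For every node $a$ there is a set of more than $N/2$ nodes $s$, determined by $L$ and $a$, for which the feedback*

$$
u=\frac{N}{10\tau}\,\big(x_d(t)-x_s\big) \tag{7}
$$

*has the following properties for any $C^1$ target $x_d$.*

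1. *The network is globally contracting with rate $1/(80\tau)$, in a constant norm depending only on $L$, $a$ and $s$. In particular, autonomous nodes with a constant target converge exponentially to a unique equilibrium.*
2. *With $\rho=\sup_{i,t}|f_i(t,x_d(t))-\dot x_d(t)|$, every solution satisfies*
$$
\limsup_{t\to\infty}\frac1N\sum_i|x_i-x_d|\le200\,\tau\rho .
$$
*If $\rho=0$, every node converges exponentially to $x_d$.*

**Proof.** Let $\mathbf 1_a$ denote the indicator vector of node $a$. The average of $NW_{sa}$ over $s$ is at most $8\tau/7$. By Markov's inequality, $(\mathbf 1_a,\mathbf 1_s)$ fails to be admissible for at most $16N/35<N/2$ nodes $s$. Fix any other $s$.

The differential dynamics of (2) and (7) have the form (5) with $r=0$. Following the extremal norm construction of Rota and Strang (1960), define

$$
|\xi(0)|_*=\sup e^{\lambda t}\|\xi(t)\|_1 ,
$$

where the supremum is over $t\ge0$ and all measurable $A_i(\cdot)$ with $\|A_i\|\le1/(40\tau)$. Proposition 2 shows that it is finite, and it is then a norm. Concatenating choices of $A(\cdot)$ gives $|\xi(t)|_*\le e^{-\lambda t}|\xi(0)|_*$. Taking $A$ constant and letting $t\downarrow0$ bounds the matrix measure of every closed-loop Jacobian by $-\lambda$.

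For the second claim, $\xi_i=x_i-x_d$ solves (5) with $r_i=f_i(t,x_d)-\dot x_d$. By (6) with $\nu=0$, the solution with $\xi(0)=0$ obeys $\|\xi(t)\|_1\le200\tau\rho$ for all time. Every other solution converges to it exponentially. ∎

By Proposition 1, the hypothesis holds for scalar gains on any connected graph as soon as

$$
\gamma\ge40\,\ell\,(1+\ln N). \tag{8}
$$

This is within a logarithmic factor of the synchronization condition $\gamma>\ell$ for identical nodes (Wang and Slotine, 2005). On bounded-degree expanders with a common gain $k$, it asks for $k=O(\ell\log N)$, whereas (4) forces linear growth. For general matrix gains, $\gamma\ge40\ell\sqrt{nN}$ suffices.

**Remark 1.** When $\rho>0$, only the average error is small. This is unavoidable. At any equilibrium of (2),

$$
\sum_jK_{aj}(x_j-x_a)=\sum_{i\ne a}f_i(x_i),
$$

so the edges at $a$ must carry the drift of all other nodes.

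**Remark 2.** For a fixed linear feedback, (3) cannot be weakened to an upper bound $\mu$ on the symmetric part of the Jacobian. Take a common gain $k$ and degrees at most $\Delta<N-1$. Let $f_j=-Mx$ at the neighbors of $a$, and $f_j=\mu x$ elsewhere. As $M\to\infty$, each eigenvalue of the closed-loop matrix with those neighbors deleted is a limit of closed-loop eigenvalues. The deleted matrix is block triangular, and the all-ones test vector shows that its unactuated block has an eigenvalue of at least $\mu-k\Delta^2/(N-\Delta-1)$. Gains of order $N$ are then needed again.

### 3.2 Application to Rhythmic DMPs

Inhibition can still be confined to a ball around a chosen point of the orbit. Consider a switch that turns (7) on when $|x_s-x_d|\le r_1$, and off when $|x_s-x_d|\ge r_0$.

**Corollary 1.** *In Theorem 1, assume identical autonomous nodes $f$ and a constant target. Consider an uninhibited solution that synchronizes and approaches a limit cycle through $x_d$. Let $r_1>0$ and*

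$$
r_0>12r_1+200\,\tau|f(x_d)| .
$$

*If the switch is enabled sufficiently late, it turns on in finite time and never turns off. The network then converges exponentially to an equilibrium.*

**Proof.** The point $x_d$ is a limit point of $x_s(t)$, so the switch turns on. At that time $|\bar x-x_d|\le r_1+|(I-\Pi)x|$, and $|(I-\Pi)x|$ is as small as desired. Estimate (6) with $\nu=0$ keeps $|x_s-x_d|$ below $r_0$ thereafter. ∎

When the dynamics are known, the second node is unnecessary.

**Corollary 2.** *Assume autonomous nodes, (3), $\ell\tau\le1/40$, and a constant target. For any $a$, the controller*

$$
\dot{\hat x}_i=f_i(\hat x_i)-(L\hat x)_i+(B_au)_i+\kappa(x_a-\hat x_a),\qquad u=\kappa\sum_i(x_d-\hat x_i)
$$

*measures and actuates only node $a$. It drives every solution, at rate $\lambda$, to one equilibrium, which satisfies the error bound of Theorem 1.*

**Proof.** The bounds on the row and column sums of $W$ make $(\mathbf 1/N,\mathbf 1_a)$ and $(\mathbf 1_a,\mathbf 1/N)$ admissible. The error $x-\hat x$ solves (5) for the first pair with $r=0$, so it is $O(e^{-\lambda t})$.

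The proof of Theorem 1, applied to the second pair, provides an equilibrium $x^*$ for the feedback $N\kappa(x_d-\bar x)$, together with the error bound. Now $x-x^*$ solves (5) for that pair with $r=\kappa B_a\sum_i(x_i-\hat x_i)$. Apply (6) with $\nu=\lambda$. ∎

**Remark 3.** All-to-all coupling with gain $k$, as used on the MIT Cheetah by Wensing and Slotine (2016), admits a direct treatment without (3). Suppose only that the symmetric parts of the node Jacobians are at most $\mu I$, which covers unsaturated Andronov–Hopf oscillators. The full-state feedback $u=N(x_d-\bar x)-\sum_jf_j(x_j)$ gives

$$
\dot{\bar x}=x_d-\bar x,\qquad \dot x_i=f_i(x_i)+Nk(\bar x-x_i)\quad(i\ne a).
$$

This hierarchy is contracting when $k>\mu/N$, while (4) requires $k>\mu$.

## 4. Limits of Single-Node Control

Gains are scalar throughout this section. The lower bounds concern arbitrary locally integrable inputs, so they apply to nonlinear, dynamic, and full-state controllers alike.

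### 4.1 Holding a Network Near a Point of Its Orbit

**Theorem 2.** *Assume identical autonomous nodes $f$ satisfying (3), and a constant target $x_d$. Suppose some input at node $a$ produces a solution with $\limsup_{t\to\infty}\frac1N\sum_i|x_i-x_d|=\epsilon<\infty$. Then*

$$
\epsilon\ge\frac{\tau'\,|f(x_d)|}{2(1+\ell\tau')} \tag{9}
$$

*in each of the following cases.*

1. *The node $a$ is a certain node determined by $L$, and $\tau'=c_0\tau$ for a universal $c_0>0$. If the weighted graph is vertex-transitive, $a$ is arbitrary.*
2. *The node $a$ is arbitrary, all gains are at most $k$, all degrees are at most $\Delta\ge2$, and $\tau'=\lfloor\log_\Delta(N/2)\rfloor/(k\Delta)$.*

**Proof.** Put $\xi_i=x_i-x_d$. For any $\phi\in\mathbb R^N$ with $\phi_a=0$,

$$
\frac{d}{dt}\frac1N\sum_i\phi_i\xi_i=\bar\phi f(x_d)+\frac1N\sum_i\phi_i\big(f(x_i)-f(x_d)\big)-\frac1N\sum_i(L\phi)_i\xi_i .
$$

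Since $\xi$ is bounded, the time average of the left side tends to zero. Thus

$$
|\bar\phi|\,|f(x_d)|\le\Big(\ell\max_i|\phi_i|+\max_i|(L\phi)_i|\Big)\epsilon. \tag{10}
$$

For the first case, let $Z=\int_0^\infty R(t)\,dt$. Choose $a$ to maximize $\sum_j|Z_{aj}|$, and call the maximum $z$. For reversible continuous-time chains, $t_{\rm mix}$ is at most a universal multiple of $\max_{i,i'}\sum_j|Z_{ij}-Z_{i'j}|$ (Aldous, 1982; Aldous and Fill, 2002, Theorem 4.6). Proposition 1 therefore gives $z\ge c_0\tau$.

Take $h_j=\operatorname{sign}Z_{aj}$ and $\phi=z\mathbf 1-Zh$. Then $\phi_a=0$, $\bar\phi=z$, and $0\le\phi_i\le2z$. Since $LZ=I-\Pi$, also $|(L\phi)_i|\le2$. Hence (10) gives (9) with $z$ in place of $\tau'$, and the right side of (9) is nondecreasing in $\tau'$.

For the second case, let $D=\lfloor\log_\Delta(N/2)\rfloor$ and $\phi_i=\min(\operatorname{dist}(i,a),D)$. At most $\Delta^D\le N/2$ nodes lie at distance less than $D$ from $a$, so $\bar\phi\ge D/2$. Also $|(L\phi)_i|\le k\Delta$. Apply (10). ∎

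When $\ell\tau\le1/40$, the error $200\tau|f(x_d)|$ of Theorem 1 is thus optimal up to a universal factor on every graph, for the worst actuator position. On bounded-degree graphs, any accuracy $0<\epsilon\le|f(x_d)|/(4\ell)$ requires

$$
k\ge\frac{|f(x_d)|}{4\Delta\epsilon}\,\big\lfloor\log_\Delta(N/2)\big\rfloor .
$$

### 4.2 The Exact Threshold on Random Networks

We now ask only that the network come to rest somewhere.

**Definition 3.** An autonomous network is *stoppable from* $a$ if it has an equilibrium $x^*$, under a constant input at $a$, with the following property. There are constants $C',\lambda'>0$ such that, from every initial state, some piecewise constant input at $a$ gives

$$
|x(t)-x^*|\le C'e^{-\lambda't}|x(0)-x^*|\qquad(t\ge0).
$$

**Proposition 3.** *Let $T_0,h>0$ and $T=T_0+2h$. Suppose that $\ell T<\pi/2$ and*

$$
\delta:=2\ell h+e^{-\gamma h}+2d(T_0)\le\frac{\cos\ell T}{120}. \tag{11}
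$$

*Then every autonomous network satisfying (3) is stoppable from every node. The input can be generated by sampled feedback that uses the model and the full state.*

**Proof.** See Appendix A.2.

**Theorem 3.** *Fix $\Delta\ge3$, $n\ge2$, $\ell>0$ and $\varepsilon\in(0,1)$. Let the graph be uniformly random among $\Delta$-regular graphs on $N$ nodes, with $K_{ij}=kI$. Define $k_c$ by (1). With probability tending to one as $N\to\infty$, both statements below hold.*

1. *If $k\ge(1+\varepsilon)k_c$, every autonomous network satisfying (3) is stoppable from every node.*
2. *If $0<k\le(1-\varepsilon)k_c$, some network of heterogeneous linear nodes satisfying (3) is not stoppable from node $1$. For initial states outside a proper subspace, its solutions are unbounded under every input at that node.*

**Proof.** See Appendix A.3.

Intuitively, the input travels along separate branches for a time close to $t_{\rm mix}$. Differences in natural frequency can rotate it by $\pm\ell t_{\rm mix}$ along the way. The branches can first cancel one another when $\ell t_{\rm mix}=\pi/2$, which corresponds to $k=k_c$.

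**Remark 4.** The proof shows that $t_{\rm mix}\le(1+o(1))\pi k_c/(2\ell k)$. Since $\tau\le3t_{\rm mix}$, Theorem 1 applies with probability tending to one when $k\ge190\,k_c$. In the worst case over (3), the static single-sensor law is therefore within a universal factor of the best possible controller.

## 5. Discussion

The linear growth of coupling in sparse inhibition comes from letting the inhibited node react only to its own current state. Under a global Jacobian bound, moving the measurement reduces this growth to a logarithm on expanders with scalar gains. On random regular graphs, no controller improves that order over the whole class.

Several limits should be kept in mind. The constants in Theorem 1 are conservative, so its advantage over (4) appears only in large networks. The feedback gain in (7) remains large, and nodes near the actuator may be displaced far from the target. Theorem 3 is a worst-case statement over heterogeneous nodes, and a particular network may be stoppable at lower gain. The exact constant for static feedback remains open, as does the effect of the body-state feedback present in legged machines.

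## Appendix A. Selected Proofs

### A.1 Proof of Proposition 2

The proof is a small-gain argument between the mean $\bar\xi$ and the deviation $\eta=(I-\Pi)\xi$. Put $\theta=5\tau/2$, so that

$$
\kappa\theta=\tfrac14,\qquad\ell\le\kappa/4\le\lambda_0,\qquad\nu\le\kappa/8 .
$$

Fix a finite horizon, and write $\langle z\rangle$ for the supremum of $e^{\nu t}|z(t)|$ over it. Define

$$
M=\langle\bar\xi\rangle,\qquad E_i=\langle\eta_i\rangle,\qquad S=\max(c^TE,\bar E).
$$

Both $\langle y\rangle$ and $\frac1N\sum_i\langle\xi_i\rangle$ are at most $M+S$.

*The deviation.* Variation of constants gives

$$
\eta_i(t)=(R(t)\eta(0))_i+\sum_j\int_0^tR_{ij}(t-t')\big[A_j\xi_j+r_j-N\kappa b_jy\big](t')\,dt' .
$$

Let $E_i^0=\sup_{t\ge0}e^{\lambda t}|(R(t)\eta(0))_i|$. By Proposition 1, this is at most a constant times $|\eta(0)|$. Entrywise,

$$
E\le E^0+Q\big[\ell E+(\ell M+\rho)\mathbf 1+N\kappa(M+S)b\big].
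$$

The Neumann series for $(I-\ell Q)^{-1}$ converges and is nonnegative, and $(I-\ell Q)^{-1}Q\le W$. Therefore

$$
E\le(I+\lambda_0W)E^0+(\ell M+\rho)W\mathbf 1+N\kappa(M+S)Wb .
$$

Pair this inequality with $c$ and with $\mathbf 1/N$. The row sums of $W$, its column sums, and $Nc^TWb$ are all at most $\theta$. With $S_0=C_0|\eta(0)|$ for a constant $C_0$ depending only on $L$, we obtain

$$
S\le S_0+\theta(\ell M+\rho)+\tfrac14(M+S).
$$

Since $\theta\ell\le1/16$,

$$
S\le\tfrac43(S_0+\theta\rho)+\tfrac5{12}M. \tag{12}
$$

*The mean.* Averaging (5) gives

$$
\dot{\bar\xi}=-\kappa\bar\xi-\kappa\sum_jc_j\eta_j+\frac1N\sum_j(A_j\xi_j+r_j).
$$

Since $\kappa-\nu\ge7\kappa/8$,

$$
M\le|\bar\xi(0)|+\frac8{7\kappa}\big[\kappa S+\ell(M+S)+\rho\big].
$$

Using $\ell\le\kappa/4$ and $1/\kappa=4\theta$, this becomes

$$
M\le\tfrac75|\bar\xi(0)|+2S+\tfrac{32}5\theta\rho. \tag{13}
$$

The loop gain of (12) and (13) is $5/6$. Solving gives $M\le8.4|\bar\xi(0)|+16S_0+54.4\,\theta\rho$, and then

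$$
M+S\le11.9\,|\bar\xi(0)|+24S_0+78.4\,\theta\rho .
$$

Since $78.4\,\theta=196\,\tau$ and the horizon was arbitrary, (6) follows. ∎

### A.2 Proof of Proposition 3

In each period we choose a pulse that cancels the mean error. Its existence follows from a topological argument, in the spirit of the rhythm-annihilating stimuli of Winfree (1980).

*Step 1: Bounds along random paths.* Let $\Phi$ be the transition matrix of $\dot\xi=(A(t)-L)\xi$, for any block-diagonal $A$ with $\|A_i(t)\|\le\ell$. Along a path $X$ of the random walk, solve $\dot U=A_{X_t}(t)U$ with $U(t')=I$. The Feynman–Kac formula

$$
\Phi_{ij}(t,t')=\mathbb E\big[U(t)\,1\{X_t=i\}\mid X_{t'}=j\big]
$$

holds because both sides solve the same linear initial value problem. Since $\|U(t)-I\|\le e^{\ell(t-t')}-1$,

$$
\|\Phi_{ij}(t,t')-p_{ij}(t-t')I\|\le\big(e^{\ell(t-t')}-1\big)\,p_{ij}(t-t'). \tag{14}
$$

In particular, $\|\Phi(t,t')\zeta\|_1\le e^{\ell(t-t')}\|\zeta\|_1$.

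For $v\ne0$, the logarithm of $|U(t)v|$ and the direction of $U(t)v$ each change at speed at most $\ell$. The mean of the blocks of $\Phi(T,t')NB_av$ is $\mathbb E[U(T)v\mid X_{t'}=a]$. Because $\ell T<\pi/2$,

$$
v^T\,\overline{\Phi(T,t')NB_av}\ge e^{-\ell T}\cos(\ell T)\,|v|^2\qquad(0\le t'\le T). \tag{15}
$$

*Step 2: Deviations are small after one period.* We claim that

$$
\|(I-\Pi)\Phi(T,t')\zeta\|_1\le e^{\ell T}\delta\,\|\zeta\|_1\qquad(0\le t'\le h). \tag{16}
$$

Let $q=\Phi(T-h,t')\zeta$, $G=e^{\ell(T-h)}$, and $t=T-h-t'\ge T_0$. By (14),

$$
|q_i|\le G\Big(\|\zeta\|_1+\sum_j|R_{ij}(t)|\,|\zeta_j|\Big).
$$

Truncating each block at length $G\|\zeta\|_1$ splits $q$ as $q'+q''$, where

$$
\max_i|q_i'|\le G\|\zeta\|_1,\qquad\|q''\|_1\le G\,d(T_0)\|\zeta\|_1 .
$$

The vector in (16) equals

$$
(I-\Pi)\big(\Phi(T,T-h)-e^{-Lh}\big)q+R(h)q'+R(h)q'' .
$$

Bound the first term using (14), the second using Cauchy–Schwarz and $\|R(h)\|\le e^{-\gamma h}$, and the third using $d(h)\le2$. The total is at most

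$$
\big[2(e^{\ell h}-1)+e^{-\gamma h}+2d(T_0)\big]G\|\zeta\|_1 .
$$

Since $e^{\ell h}-1\le\ell he^{\ell h}$, this proves (16).

*Step 3: The pulse.* Suppose $x^*$ is an equilibrium under the constant input $u^*$. Apply $u^*+Nv/h$ on $[0,h)$ and $u^*$ on $[h,T)$. The error $\xi=x-x^*$ satisfies

$$
\xi(T)=\Phi(T,0)\xi(0)+\frac1h\int_0^h\Phi(T,t')NB_av\,dt' .
$$

Here $\Phi$ depends on $v$, but the bounds above hold uniformly. The map $v\mapsto\bar\xi(T)$ is continuous, and (15) gives

$$
v^T\bar\xi(T)\ge e^{-\ell T}\cos(\ell T)|v|^2-e^{\ell T}\|\xi(0)\|_1|v| .
$$

The right side vanishes on the sphere $|v|=e^{2\ell T}\|\xi(0)\|_1/\cos\ell T$. Brouwer's theorem therefore provides a $v$ in the enclosed closed ball with $\bar\xi(T)=0$. For that $v$, (16) and (11) give

$$
\|\xi(T)\|_1\le e^{\ell T}\delta\big(\|\xi(0)\|_1+|v|\big)\le\frac{e^{\pi/2}+e^{3\pi/2}}{120}\|\xi(0)\|_1\le0.97\,\|\xi(0)\|_1 .
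$$

Between samples, $\|\xi(t)\|_1\le e^{\ell T}(\|\xi(0)\|_1+|v|)$. Repeating the construction yields the exponential estimate of Definition 3.

*Step 4: An equilibrium exists.* Let $A$ be constant and block diagonal with $\|A_i\|\le\ell$. Step 3 applies to the linear nodes $A_ix_i$, with $x^*=0$. If $w^T(A-L)=0$ and $w^TB_a=0$, then $w^Tx$ is conserved under every input. Since every state can be steered toward zero, $w=0$.

Thus $[A-L,\ B_a]$ has full row rank. By compactness, its pseudoinverse is continuous and bounded over all such $A$.

Now let $H(x,u)$ be the right side of (2), and fix any point $z_0=(x_0,u_0)$. The field $-DH(z)^+H(z_0)$ is continuous and bounded. Peano's theorem gives an integral curve $z(t)$ from $z_0$ on $[0,1]$. Along it, $H(z(t))=(1-t)H(z_0)$, so $z(1)$ is the required pair $(x^*,u^*)$. ∎

### A.3 Proof of Theorem 3

Rescale time so that $k=1$, writing $\ell$ for the former $\ell/k$. Put

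$$
T_*=\frac{\log_{\Delta-1}N}{\Delta-2}.
$$

The class (3) grows with $\ell$. It therefore suffices to treat $\ell T_*=\beta$ for a fixed $\beta<\pi/2$ in the first statement, and for a fixed $\beta>\pi/2$ in the second. We use three known facts.

- With probability tending to one, $\gamma\ge\gamma_0:=(\Delta-2\sqrt{\Delta-1})/2$ (Friedman, 2008).
- For fixed $\epsilon>0$, the worst-case total variation distance of the discrete-time walk from uniform, after $\lceil(1+\epsilon)\Delta T_*\rceil$ steps, tends to zero in probability (Lubetzky and Sly, 2010).
- A uniform pairing of $\Delta$ half-edges per node gives a simple graph with probability bounded away from zero. Conditioned on this event, the graph is uniform (Bollobás, 1980).

**Above the threshold.** Choose $\epsilon>0$ with $(1+2\epsilon)\beta<\pi/2$. Set $T_0=(1+2\epsilon)T_*$ and $h=\sqrt{T_*}$. The number of jumps by time $T_0$ is Poisson with mean $\Delta T_0$, so $d(T_0)\to0$ in probability. Also $\ell h\to0$, $e^{-\gamma_0h}\to0$, and $\ell T\to(1+2\epsilon)\beta$. Proposition 3 applies with probability tending to one.

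**Below the threshold.** We construct an unstable mode that the input cannot reach, which is the obstruction of Hautus (1970). Choose $\epsilon\in(0,0.4)$ with $(1-\epsilon)\beta>\pi/2+2\epsilon$. Set

$$
D=\lfloor(1-\epsilon)\log_{\Delta-1}N\rfloor,\qquad T_1=\frac D{\Delta-2},\qquad T_2=C_2\ln N,
$$

with the constant $C_2$ large enough that $T_2\ge2T_1$ and $e^{-\gamma_0T_2}\le1/N$.

*Step 1: Signs on the tree.* In the rooted $\Delta$-regular tree, divide the $\Delta(\Delta-1)$ vertices at depth two equally between the signs $+1$ and $-1$. For a vertex $v$ at depth between $2$ and $D$, let $\tilde V(v)$ be the sign of its ancestor at depth two. Put $\tilde V=0$ elsewhere.

Let $\tilde X$ be the walk from the root with rate one per edge. Its depth divided by $t$ tends almost surely to $\Delta-2$. Its ancestor at depth two is therefore eventually constant. By symmetry, the sign $\chi$ of that ancestor is uniform on $\{\pm1\}$. Hence, almost surely,

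$$
\frac1{T_1}\int_0^{T_2}\tilde V(\tilde X_t)\,dt\longrightarrow\chi. \tag{17}
$$

*Step 2: Transfer to the graph.* Take a uniform pairing, independent of $\tilde X$. Following half-edges from node $1$ in a fixed order, without backtracking, defines a map $\varpi$ from the tree to the graph. When the graph is simple, $X=\varpi(\tilde X)$ is its random walk from node $1$.

Define $V_j=\tilde V(v)$ if $v$ is the only preimage of $j$ at depth at most $D$. If there is no such unique preimage, put $V_j=0$. Then $V$ is supported on $O(N^{1-\epsilon})$ nodes. Call a tree vertex *bad* if it has the same image as another vertex of depth at most $D$. If $v$ is not bad, then $V_{\varpi(v)}=\tilde V(v)$.

Let $m=\lceil2\Delta T_2\rceil\ge D$, and fix distinct vertices $v,v'$ of depth at most $m$. Reveal the at most $2m$ pairings along their paths from the root. Until a node is revisited, each pairing reaches a visited node with conditional probability at most $\Delta(2m+1)/(\Delta N-4m)$. If none does, then $\varpi(v)\ne\varpi(v')$. Thus

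$$
\mathbb P\big(\varpi(v)=\varpi(v')\big)=O(N^{-1}\ln^2N),\qquad\mathbb P(v\text{ is bad})=O(N^{-\epsilon}\ln^2N).
$$

With probability tending to one, $\tilde X$ makes at most $m$ jumps by time $T_2$. By independence, the probability that it visits a bad vertex in this time is $O(N^{-\epsilon}\ln^3N)+o(1)$. This still tends to zero after conditioning on simplicity.

Put $I_N=T_1^{-1}\int_0^{T_2}V_{X_t}\,dt$, which is uniformly bounded. By (17), $\mathbb E|I_N-\chi|\to0$. Write $\mathbb E_G$ for expectation over the walk given the graph. The sign $\chi$ is independent of the graph, so Markov's inequality gives

$$
\sup_{z\in\mathbb C,\ |z|\le2}\big|\mathbb E_Ge^{zI_N}-\cosh z\big|\longrightarrow0\quad\text{in probability}. \tag{18}
$$

*Step 3: The slow eigenvector.* Work on the event $\gamma\ge\gamma_0$, and write $\|w\|_2=N^{-1/2}|w|$. For $|z|\le2$, consider

$$
J(z)=-L+\frac z{T_1}\operatorname{diag}V .
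$$

On the circle of radius $\gamma_0/2$ about zero, the resolvent of $-L$ has norm at most $2/\gamma_0$. The perturbation has norm at most $2/T_1$. For large $N$, the Neumann series therefore shows that the spectral projection of $J(z)$ inside this circle is holomorphic in $z$, has rank one, and equals $\Pi+O(1/T_1)$.

Applying this projection to $\mathbf 1$ gives a holomorphic eigenvector $w(z)$ with $\|w(z)-\mathbf 1\|_2=O(1/T_1)$. Let $\sigma(z)$ be its eigenvalue. Averaging the eigenvalue equation gives

$$
\sigma\bar w=\frac{z}{NT_1}\sum_jV_jw_j .
$$

By Cauchy–Schwarz, $\sigma=O(N^{-\epsilon/2}/T_1)$, so $\sigma T_2\to0$ uniformly in $z$.

The Feynman–Kac formula, applied to $w=e^{-\sigma T_2}e^{JT_2}w$, gives

$$
w_1(z)=e^{-\sigma(z)T_2}\;\mathbb E_G\big[e^{zI_N}\,w_{X_{T_2}}(z)\big].
$$

Since $p_{1j}(T_2)\le2/N$, we have $\mathbb E_G|w_{X_{T_2}}-1|\le2\|w-\mathbf 1\|_2\to0$. Together with (18), this shows that $w_1(z)\to\cosh z$ uniformly on $|z|\le2$, in probability.

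*Step 4: The unreachable mode.* The function $\cosh z$ vanishes at $i\pi/2$. By Rouché's theorem, with probability tending to one there is a $z_0$ with $|z_0-i\pi/2|<\epsilon$ and $w_1(z_0)=0$. Define

$$
\alpha_j=\frac{z_0V_j+\epsilon}{T_1}-\sigma(z_0).
$$

Then $T_1|\alpha_j|\le\pi/2+2\epsilon+o(1)$, while $\ell T_1\to(1-\epsilon)\beta$. Hence $|\alpha_j|\le\ell$ for large $N$.

View the first two coordinates of $x_j$ as a complex number $\zeta_j$. Let $f_j$ multiply $\zeta_j$ by $\alpha_j$ and vanish in the remaining coordinates. These linear nodes satisfy (3).

The matrix $\operatorname{diag}\alpha-L$ is complex symmetric. It has the nonzero eigenvector $w=w(z_0)$, with eigenvalue $\epsilon/T_1$. Since $w_1=0$, every input at node $1$ gives

$$
\frac d{dt}\sum_jw_j\zeta_j=\frac\epsilon{T_1}\sum_jw_j\zeta_j .
$$

Every solution with $\sum_jw_j\zeta_j(0)\ne0$ is therefore unbounded. ∎
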